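\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\LL}{\log\log n}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\cS}{\mathcal S}

\title{Optimal Almost Sure Rates for the\\ Multi-threshold Accelerated Failure Time Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a two-stage estimator for the accelerated failure time (AFT) model with an unknown number of thresholds, and sharpen the strong consistency theorem of Li and Jin (2018) to a law of the iterated logarithm with the best possible constant. The first stage uses ranks. It is strongly consistent under covariate-dependent censoring, without moment or follow-up conditions. The second stage locates each threshold with almost sure error at most $(1+o(1))\LL/(2ng\kappa)$, where $g$ is the density of the thresholding variable and $\kappa$ is a Chernoff coefficient of the censored data. No estimator has a smaller constant, except on a null set of thresholds. Our estimator is also asymptotically efficient if a Kullback--Leibler divergence $K$ exceeds $2\kappa$. If $K<2\kappa$, the optimal constant is incompatible with $n$-consistency, and we find the exact loss. The slope estimates behave as if the thresholds and the zero coefficients were known.
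\end{abstract}

\section{Introduction}

Medical studies often find that risk factors act differently once a marker, such as age or the expression of a gene, passes a certain level. A threshold model describes this by cutting the range of the marker into intervals and fitting a regression on each. The cut points define the patient subgroups, so it matters how accurately they can be found.

For completely observed responses there is a detailed theory of convergence in distribution. Chan (1993) proved that the least squares threshold estimator has rate $n$ and a limit governed by a compound Poisson process. Lee et al.\ (2018) obtained such a limit in high-dimensional quantile regression. The efficient estimators in these problems are of Bayes type (Ibragimov and Has'minskii, 1981; Yu, 2012; Chan et al., 2021), and Yu (2015) attained efficiency without knowing the error density. Less is known about almost sure convergence. For a change point in a sequence, Ferger and Stute (1992) gave an almost sure bound of order $\log n/n$, and Puhalskii and Spokoiny (1998) studied optimal large deviation exponents. To our knowledge, the best almost sure rate for a threshold in a covariate, with its constant, has not been determined even without censoring.

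In survival analysis, a single threshold was treated by Pons (2003) for the Cox model and by Kosorok and Song (2007) for transformation models. Li and Jin (2018) introduced the AFT model with an unknown number $s$ of thresholds. Their main result (Theorem 3.3 in the arXiv version) says that, with probability 1, the estimate of $s$ is eventually correct, the threshold estimates converge, and the coefficient estimate agrees with a fit on the true support that uses the estimated thresholds. No rate is given. Censoring must be independent of the covariates, follow-up must cover the support of the failure time, and second moments must exist. Their condition (A6) also requires errors that are bounded above and vanish for large values of the linear predictor. Li et al.\ (2021) extended the approach to change planes with uncensored responses. Wan et al.\ (2025) gave consistent information and cross-validation criteria for $s$ in the AFT model, together with asymptotic results for the estimates and a score-type test.

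We improve the theorem of Li and Jin in three ways. First, strong consistency is proved without any of the four conditions just listed. Second, under local smoothness at the thresholds, convergence is replaced by the exact rate $\LL/n$ with a constant that no estimator can improve. We also determine when this constant can be combined with asymptotic efficiency. Third, the slope estimator is shown to be asymptotically normal and equivalent to an oracle that knows the true thresholds.

Section 2 defines the procedure and Section 3 states the results, ending with the main result, Theorem \ref{t4}. Section 4 gives two examples and Section 5 discusses the limits of the theory. All proofs are in the appendices.

We write $x^+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm and $Q\psi=\int\psi\,dQ$. A box is a product of intervals, and $Q\wedge Q'$ is the largest measure below both $Q$ and $Q'$. A family of laws $(Q_z)$ is called H\"older if, for some $c,\gamma>0$, $|Q_z\psi-Q_{z'}\psi|\le c|z-z'|^\gamma$ for all 1-Lipschitz $\psi$ with $|\psi|\le1$.

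\section{Methodology for the multi-threshold AFT model}

Let $(T_i,C_i,X_i,Z_i)$, $i\ge1$, be i.i.d. Here $T_i$ and $C_i$ are the log failure and log censoring times, $X_i\in\RR^p$, and the thresholding variable $Z_i$ may be a component of $X_i$. The model is
\begin{equation}\label{model}
T_i=X_i^\top\beta_j^*+\varepsilon_i\quad\text{if }a_{j-1}<Z_i\le a_j,\qquad j=1,\dots,s+1,
\end{equation}
with $-\infty=a_0<a_1<\dots<a_{s+1}=\infty$. We observe $Z_i$ and $W_i=(Y_i,\delta_i,X_i)\in\RR^{p+2}$ for $i\le n$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$.

Intercepts are not identified when follow-up is short, so we absorb them in the errors and leave the constant out of $X_i$. A threshold may thus mark a change in the slopes, in the error law, or in both. Let $\theta^*$ stack $\beta_1^*$ and the increments $\beta_{j+1}^*-\beta_j^*$, and let $\cS$ be its support. Let $m$ be the largest power of 2 not exceeding $n/\log n$. The first $m$ subjects form the training sample.

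\subsection{The Splitting Stage}

Put $V_i=(X_i,Z_i)$ and $e_i(b)=Y_i-X_i^\top b$. For $u\in(-\infty,\infty]$ and boxes $B,B'\subset\RR^{p+1}$ define
\[
\hat G(b,u,B,B')=\frac1{m(m-1)}\sum_{i\ne k;\ i,k\le m}\delta_i\,1\{V_i\in B,\ V_k\in B',\ e_i(b)\le\min(u,e_k(b))\}.
\]
Within one regime and at the true slope, its expectation is symmetric in $(B,B')$ whatever the censoring law. We therefore measure lack of fit on an interval $I$ by
\begin{equation}\label{D}
\hat D(I)=\inf_{b\in\RR^p}\ \sup_{u}\ \sup_{B,B'\subset\RR^p\times I}|\hat G(b,u,B,B')-\hat G(b,u,B',B)|.
\end{equation}
Cut the real line into as few intervals $(\tilde a_{j-1},\tilde a_j]$ as possible, subject to $\hat D\le m^{-1/2}\log m$ on each. The number of cuts is $\hat s$, and the cuts $\tilde a_1<\dots<\tilde a_{\hat s}$ are the pilot estimates.

\subsection{The Refining Stage}

Each pilot $\tilde a$ is refined separately, in three steps.

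\emph{Step 1: estimate the local likelihood ratio.} Let $h=m^{-1/4}$, $q=\lceil\log m\rceil$ and $\zeta=q^{-(p+3)}$. Let $\sigma:\RR^{p+2}\to(0,1)^{p+2}$ apply the logistic function to each coordinate. The functions
\[
\chi_k(w)=\prod_{i=1}^{p+2}(1-|q\sigma_i(w)-k_i|)^+,\qquad k\in\{0,\dots,q\}^{p+2},
\]
sum to one. Let $\bar p_{l,k}$ be the mean of $\chi_k(W_i)$ over the training subjects with $Z_i$ in the cell $J_l=(lh,(l+1)h]$, or zero if there are none. Flag $l$ if $\max_k|\bar p_{l+1,k}-\bar p_{l-1,k}|>\zeta$, and let $J_{\hat l}$ be the flagged cell nearest to $\tilde a$. Define
\begin{gather*}
\J=[(\hat l-2)h,(\hat l+3)h],\qquad \hat p_k^\pm=\bar p_{\hat l\pm2,k}+\zeta,\qquad \phi=\sum_k\chi_k\log(\hat p_k^+/\hat p_k^-),\\
\hat H(\lambda)=\sum_k(\hat p_k^-)^{1-\lambda}(\hat p_k^+)^\lambda,\qquad \hat\kappa=1-\inf_{0<\lambda<1}\hat H(\lambda),\qquad \hat g=\frac{\#\{i\le m:Z_i\in J_{\hat l}\}}{mh}.
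\end{gather*}
If no cell is flagged or $\hat g\hat\kappa\le0$, keep the pilot.

\emph{Step 2: form a posterior median.} For $t\in\J$ let
\[
L(t)=\sum_{m<i\le n}\phi(W_i)1\{Z_i\in\J,\ Z_i>t\}.
\]
Let $\bar a$ be the median of the density on $\J$ proportional to $e^{L}$.

\emph{Step 3: protect against rare large errors.} Fix $\omega\ge1$ and put
\begin{gather*}
r=\frac{\omega\LL}{2n\hat g\hat\kappa},\qquad R(t)=\sup\{|u-t|:u\in\J,\ L(u)\ge L(t)\},\qquad \Delta(t)=\max_\J L-L(t),\\
\varrho(t)=\max\Big\{r,\ R(t)-r,\ \frac{r\Delta(t)}{\LL}\Big\}.
\end{gather*}
For any $t,u\in\J$, one of $L(t),L(u)$ is at least the other, so
$|t-u|\le\max\{R(t),R(u)\}\le\varrho(t)+\varrho(u)$.
The intervals $[t-\varrho(t),t+\varrho(t)]$ thus meet pairwise, and hence have a common point. We define
\begin{equation}\label{ahat}
\hat a=\text{the point of }\bigcap_{t\in\J}[t-\varrho(t),t+\varrho(t)]\text{ nearest to }\bar a .
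\end{equation}

\subsection{Remarks}

The slopes are estimated from all $n$ subjects. Let $\theta$ stack $\beta_1$ and the increments $\beta_{j+1}-\beta_j$. For cut points $\mathbf t$ with $\mathcal I_j=\{i\le n:t_{j-1}<Z_i\le t_j\}$, put
\[
M_n(\theta;\mathbf t)=\frac1{n(n-1)}\sum_j\ \sum_{i\ne k;\ i,k\in\mathcal I_j}\frac{\delta_i\{e_k(\beta_j)-e_i(\beta_j)\}^+}{1+\|X_i-X_k\|^2}.
\]
Let $\tilde\theta$ minimize the convex function $M_n(\cdot;\hat{\mathbf a})$, and let $\hat\cS=\{k:|\tilde\theta_k|>n^{-1/3}\}$. The final estimate $\hat\theta$ minimizes $M_n(\cdot;\hat{\mathbf a})$ over vectors supported on $\hat\cS$. The oracle $\hat\theta^o$ minimizes $M_n(\cdot;\mathbf a)$ over vectors supported on $\cS$.

Several ingredients are borrowed. The division into splitting and refining is that of Li and Jin (2018). Both $\hat G$ and $M_n$ are variants of the Gehan rank statistic (Fygenson and Ritov, 1994). Choosing the fewest segments that pass a test follows Frick, Munk and Sieling (2014). The use of a posterior built from an estimated likelihood follows Yu (2015). Step 3 is related to Huber's (1968) construction of location estimates from tests between points a fixed distance apart.

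\section{Asymptotic theory}

The splitting stage needs two assumptions.
\begin{itemize}
\item[(B1)] $Z$ has a continuous distribution function, $C$ is finite, and $P(\delta=1\mid X,Z)>0$ almost surely. Given $(X,Z,C)$ with $a_{j-1}<Z\le a_j$, the error has a distribution function $F_j$ that is continuous on $\RR$. Mass at $+\infty$ is allowed.
\item[(B2)] No threshold is removable. We call $a_j$ \emph{removable} if there are an open interval $I\ni a_j$, a vector $b$ and a continuous $F$ with the following property. The law of $(W,Z)$ is unchanged when, on $\{Z\in I\}$, $T$ is replaced by $X^\top b+\varepsilon'$, where $\varepsilon'\sim F$ is independent of $(X,Z,C)$.
\end{itemize}
Under (B1), $C$ may depend on $(X,Z)$ in any way and there may be a cured fraction. The positivity requirement is automatic if the errors are unbounded below. Assumption (B2) is a pure identifiability condition: if it fails, the data have the same law as under a model of the form \eqref{model} with no threshold at $a_j$.

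\begin{thm}\label{t1}
Under (B1) and (B2), with probability 1, $\hat s=s$ for all large $n$ and $\tilde a_j\to a_j$ for $j=1,\dots,s$.
\end{thm}

The refining stage is studied at a single threshold $a$, under conditions on the observables only.
\begin{itemize}
\item[(R)] On an open interval $\N\ni a$, $Z$ has a continuous positive density $g$. There are H\"older families $(P_z^-)_{z\in\N}$ and $(P_z^+)_{z\in\N}$ with $P_z^-\ne P_z^+$ such that the law of $W$ given $Z=z$ is $P_z^-$ for $z\le a$ and $P_z^+$ for $z>a$.
\item[(R$'$)] With $\ell_z=\log(dP_z^+/dP_z^-)\in[-\infty,\infty]$, the laws of $\ell_z(W)$ under $P_z^-$ and under $P_z^+$ are weakly continuous in $z$.
\end{itemize}
For $t\in\N$, let $\PP_t$ be the law of the data when the threshold is moved to $t$ and nothing else is changed. Define
\begin{gather*}
H_z(\lambda)=\int(dP_z^-)^{1-\lambda}(dP_z^+)^\lambda,\qquad \kappa(z)=1-\inf_{0<\lambda<1}H_z(\lambda),\\
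K^-(z)=-P_z^-\ell_z,\qquad K^+(z)=P_z^+\ell_z,\qquad K(z)=\min\{K^-(z),K^+(z)\}.
\end{gather*}
We drop $z$ when $z=a$. Jensen's inequality gives $0<\kappa\le1-e^{-K}$, so $\kappa<K\le\infty$.

Take a Poisson process of rate $g$ on $\RR$. Give its negative points independent marks $\ell(W)$ with $W\sim P^-$, and its positive points independent marks $-\ell(W)$ with $W\sim P^+$. Let $\mathbb L(u)$ be the sum of the marks between $0$ and $u$. The marks have negative means, so $0<\int e^{\mathbb L}<\infty$. Let $\xi$ be the median of the density proportional to $e^{\mathbb L}$. It is unique because $\{e^{\mathbb L}>0\}$ is an interval.

\begin{thm}\label{t2}
Assume (R). Let $\tilde a$ be any function of the training sample with $\tilde a\to a$ almost surely under $\PP_a$, and define $\hat a$ by \eqref{ahat}.
\begin{itemize}
\item[(1)] With $\PP_a$-probability 1, $\displaystyle\limsup_{n\to\infty}\frac{n|\hat a-a|}{\LL}\le\frac{\omega}{2g\kappa}$.
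\item[(2)] If $\omega K>2\kappa$, then $n(\hat a-t_n)\to\xi$ in distribution under $\PP_{t_n}$, for every sequence $t_n=a+O(1/n)$.
\end{itemize}
\end{thm}

The pilot needs no rate. It may be the estimator of Theorem \ref{t1}, or that of Li and Jin wherever theirs is strongly consistent. The next theorem shows that Theorem \ref{t2} is sharp.

\begin{thm}\label{t3}
Assume (R) and (R$'$). Let $\check a_n$ be any sequence of estimators, which may use every feature of the model except the threshold. Put $\Theta(t)=\limsup_n n|\check a_n-t|/\LL$.
\begin{itemize}
\item[(1)] For Lebesgue almost every $t\in\N$, $\Theta(t)\ge1/\{2g(t)\kappa(t)\}$ with $\PP_t$-probability 1.
\item[(2)] Suppose that $K^\pm:\N\to(0,\infty]$ are continuous, and that $n(\check a_n-t)=o_p(\LL)$ under $\PP_t$ for almost every $t\in\N$. Then for almost every $t\in\N$, $\Theta(t)\ge1/\{g(t)K(t)\}$ with $\PP_t$-probability 1.
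\item[(3)] $\displaystyle\liminf_{M\to\infty}\liminf_{n\to\infty}\sup_{|t-a|\le M/n}E_t\min\{n|\check a_n-t|,2M\}\ge E|\xi|$.
\end{itemize}
\end{thm}

An exceptional null set in (1) is unavoidable, since a constant estimator is exact at one point. Together, Theorems \ref{t2} and \ref{t3} show that the best almost sure constant is
\[
\frac1{2g\kappa}\ \text{ among all estimators,}\qquad \max\Big\{\frac1{2g\kappa},\frac1{gK}\Big\}\ \text{ among $n$-consistent estimators.}
\]
The first value is attained with $\omega=1$. If $K>2\kappa$, the same estimator also attains the local asymptotic minimax bound (3). If $K\le2\kappa$, every $\omega>2\kappa/K$ gives an efficient estimator, and its constant approaches the second value as $\omega\downarrow2\kappa/K$. The choice $\omega=2$ is always efficient. Theorems \ref{t2}(2) and \ref{t3}(3) are analogues of the efficiency results of Yu (2012, 2015).

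We now return to model \eqref{model} and add two assumptions.
\begin{itemize}
\item[(B3)] Each $F_j$ has a bounded continuous derivative $f_j$. Near each $a_j$, $Z$ has a continuous positive density, and the laws of $(X,C)$ given $Z=z$ form a H\"older family. The left and right limits at $a_j$ of the law of $W$ given $Z=z$ are different.
\item[(B4)] In no regime is $X$ confined to an affine hyperplane.
\end{itemize}
Write $g_j,\kappa_j,K_j,\xi_j$ for the quantities above at $a=a_j$.

\begin{thm}\label{t4}
Assume (B1), (B3) and (B4). Then (B2) holds, and (R) and (R$'$) hold at every threshold, so the lower bounds of Theorem \ref{t3} apply. Moreover:
\begin{itemize}
\item[(1)] with probability 1, $\hat s=s$ and $\hat\cS=\cS$ for all large $n$;
\item[(2)] with probability 1, $\displaystyle\limsup_{n\to\infty}\frac{n|\hat a_j-a_j|}{\LL}\le\frac{\omega}{2g_j\kappa_j}$ for $j=1,\dots,s$;
\item[(3)] if $\omega K_j>2\kappa_j$, then $n(\hat a_j-a_j)\to\xi_j$ in distribution, and $\hat a_j$ attains the bound in Theorem \ref{t3}(3);
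\item[(4)] $\hat\theta\to\theta^*$ almost surely, $\sqrt n(\hat\theta-\hat\theta^o)\to0$ in probability, and
\[
\sqrt n(\hat\theta_\cS-\theta_\cS^*)\to N(0,\Gamma_{\cS\cS}^{-1}\Sigma_{\cS\cS}\Gamma_{\cS\cS}^{-1})\quad\text{in distribution,}
\]
with $\Gamma$ and $\Sigma$ as defined in Section \ref{pf4}.
\end{itemize}
\end{thm}

\section{Examples}

\emph{Example 1.} The six simulation designs of Li and Jin (2018) have normal covariates, errors and log censoring times. In three of them the censoring depends on the covariates. None satisfies their condition (A6), because normal errors are unbounded above. All satisfy (B1), (B3) and (B4), so Theorem \ref{t4} covers them.

\emph{Example 2.} Both sides of the boundary $K=2\kappa$ occur. Let $X$ be independent of $Z$ and have no effect. Let the lifetime be exponential, with rate $\vartheta\ne1$ to the left of the threshold and rate 1 to the right, and let follow-up end at time 1. With $\mu=(1-\lambda)\vartheta+\lambda$, integration gives
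\begin{gather*}
1-H(\lambda)=(1-e^{-\mu})(1-\vartheta^{1-\lambda}/\mu),\\
K^-=(1-e^{-\vartheta})(\vartheta^{-1}-1+\log\vartheta),\qquad K^+=(1-e^{-1})(\vartheta-1-\log\vartheta).
\end{gather*}
As $\vartheta\to1$, a Taylor expansion gives $2\kappa/K\to1/2$. For small jumps, one estimator is thus optimal in both senses.

As $\vartheta\to0$, we have $K\to1$ and $1-H(\lambda)\to1-e^{-\lambda}$. Since $\kappa\le1-e^{-K}$, it follows that $2\kappa/K\to2(1-e^{-1})>1.26$. For small $\vartheta$, every $n$-consistent estimator therefore exceeds the optimal constant by more than 26\%, at almost every threshold. Censoring causes this conflict: without it, $K\to\infty$ as $\vartheta\to0$ while $\kappa\le1$.

\section{Discussion}

The results concern fixed $p$ and $s$. The procedure was designed to attain the limits, and we make no claim about its speed or its accuracy in small samples.

Our assumptions do not contain those of Li and Jin in every respect. Assumption (B1) excludes errors whose scale depends on $X$ within a regime, although Theorems \ref{t2} and \ref{t3} allow such errors once a consistent pilot is available. The rates require the local smoothness in (B3) or (R). We estimate slopes but not intercepts, and we do not claim that the slope estimator is semiparametrically efficient. When $K\le2\kappa$, the best constant among $n$-consistent estimators is identified as an infimum, and we have not shown that it is attained.

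\appendix
\section{Auxiliary results}

\begin{lem}\label{lU}
Let $O_1,O_2,\dots$ be i.i.d., let $\psi$ be a bounded function of pairs, and let $\mathcal C$ be a class of sets of pairs, each an intersection of a bounded number of half-spaces in a fixed Euclidean space. Then, almost surely,
\[
\sup_{A\in\mathcal C}\Big|\frac1{n(n-1)}\sum_{i\ne k}(\psi1_A)(O_i,O_k)-E(\psi1_A)(O_1,O_2)\Big|=O\big(\sqrt{\log n/n}\big).
\]
\end{lem}

\begin{proof}
The U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ i.i.d.\ terms (Hoeffding, 1963). The expected supremum is therefore at most that of an empirical process over a bounded VC-type class, which is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Changing one observation changes the supremum by $O(1/n)$. The bounded differences inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

Let $G=E\hat G$, and define $D(I)$ by \eqref{D} with $G$ in place of $\hat G$.

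\begin{lem}\label{lI}
Assume (B1). If $I$ lies in one regime, then $D(I)=0$. If $I$ is an open interval containing $a_j$ and $D(I)=0$, then $a_j$ is removable.
\end{lem}

\begin{proof}
In regime $j$ take $b=\beta_j^*$ and put $c_i=C_i-X_i^\top b$. The event $\{\delta_1=1,\ e_1\le\min(u,e_2)\}$ equals $\{\varepsilon_1\le\min(u,\varepsilon_2,c_1,c_2)\}$. Its probability given $(V_1,C_1,V_2,C_2)$ is symmetric in the two subjects. This proves the first claim.

For the second claim we may assume $P(Z\in I)>0$. We first show that the infimum in $D(I)$ is attained. Let $\mathcal V$ be the smallest linear space that contains $X_1-X_2$ almost surely on $\{Z_1,Z_2\in I\}$. Projecting $b$ on $\mathcal V$ shifts all residuals on $\{Z\in I\}$ by one constant, so there is a minimizing sequence $b_k$ in $\mathcal V$.

Suppose that $\|b_k\|\to\infty$ and $b_k/\|b_k\|\to b_0$ along a subsequence. Then $b_0^\top X$ is not constant on $\{Z\in I\}$. Hence there are boxes $B,B'\subset\RR^p\times I$ of positive probability with $b_0^\top x$ strictly larger on $B$ than on $B'$. For $V_1\in B$ and $V_2\in B'$ we have $e_1(b_k)-e_2(b_k)\to-\infty$. Thus
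\[
G(b_k,\infty,B,B')\to P(V\in B,\delta=1)P(V\in B')>0,\qquad G(b_k,\infty,B',B)\to0,
\]
which contradicts $D(I)=0$. So $b_k\to b$ along a subsequence. Since the $F_j$ are continuous, $G$ is continuous in $b$. Therefore $G(b,u,B,B')=G(b,u,B',B)$ for all $u$ and all boxes in $\RR^p\times I$.

Given $V=v$, let $F_v$ be the distribution function of $T-X^\top b$, and let $Q_v(u)=P(C-X^\top b\ge u\mid V=v)$. Put
\[
A(u)=P(Z\in I,\ e(b)\ge u),\qquad N(u)=P(Z\in I,\ \delta=1,\ e(b)\le u).
\]
Taking $B'=\RR^p\times I$ and varying $B$ and $u$, we obtain
\[
A\,Q_v\,dF_v=(1-F_v)\,Q_v\,dN\qquad\text{for almost every }v\in\RR^p\times I.
\]
Let $\tau=\sup\{u:A(u)>0\}$. Define $F(u)=1-\exp(-\int_{-\infty}^udN/A)$ for $u<\tau$, and extend $F$ continuously as a constant beyond $\tau$. The last display gives $F_v=F$ on $\{Q_v>0\}\cap(-\infty,\tau]$.

For almost every $v$ we also have $(1-F_v)Q_v=0$ on $(\tau,\infty)$. If $Q_v(u)>0$ for some $u>\tau$, this forces $F_v(\tau)=1$, and then $F_v=F$ everywhere. In all cases $F_v=F$ on $\{Q_v>0\}$. The law of $(Y,\delta)$ given $V=v$ depends on $F_v$ only through its values on this set. So $(b,F)$ removes $a_j$.
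\end{proof}

\begin{lem}\label{lT}
Under the conditions of Theorem \ref{t2}, the following hold $\PP_a$-almost surely.
\begin{itemize}
\item[(i)] For large $m$, $[a-h,a+h]\subset\J$, and for all $z\in\J$ and $0<\lambda<1$,
\begin{equation}\label{mgf}
P_z^-e^{\lambda\phi}\le\hat H(\lambda),\qquad P_z^+e^{-(1-\lambda)\phi}\le\hat H(\lambda).
\end{equation}
\item[(ii)] $\hat g\to g$, $\hat\kappa\to\kappa$, and $\hat H(\lambda)\to H(\lambda)$ for each $\lambda\in(0,1)$.
\item[(iii)] Uniformly in $z\in\J$, the law of $\phi$ under $P_z^\pm$ converges weakly on $[-\infty,\infty]$ to the law of $\ell$ under $P^\pm$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Consider the cells in a fixed compact neighbourhood of $a$ inside $\N$. By Hoeffding's inequality and the Borel--Cantelli lemma, the training means of all the functions $1\{Z\in J_l\}$ and $\chi_k(W)1\{Z\in J_l\}$ are eventually within $m^{-3/8}$ of their expectations. Each cell has probability of order $h$, and $\chi_k$ has Lipschitz constant $O(q)$. So if $J_l$ lies on one side of $a$ and $z$ is within $6h$ of $J_l$,
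\begin{equation}\label{cell}
|\bar p_{l,k}-P_z^\pm\chi_k|=O(m^{-1/8}+qh^\gamma)=o(\zeta)
\end{equation}
uniformly, where the sign is that of the side.

Let $J_{l_0}$ contain $a$. By \eqref{cell}, no cell of the neighbourhood with $|l-l_0|\ge2$ is flagged. The measures with masses $P^\pm\chi_k$ at the points $k/q$ converge weakly to the images of $P^\pm$ under $\sigma$, and these images differ. Hence $\sum_k|P^+\chi_k-P^-\chi_k|$ is bounded away from zero. As $(q+1)^{p+2}\zeta\to0$, the cell $J_{l_0}$ is flagged.

Since $\tilde a\to a$, we conclude that $|\hat l-l_0|\le1$ eventually. Thus $[a-h,a+h]\subset\J$, and the cells $J_{\hat l\pm2}$ lie on opposite sides of $a$. By \eqref{cell},
\begin{equation}\label{sand}
\hat p_k^\pm-2\zeta\le P_z^\pm\chi_k\le\hat p_k^\pm\qquad\text{for all }k\text{ and all }z\in\J.
\end{equation}
Convexity gives $e^{\lambda\phi}\le\sum_k\chi_k(\hat p_k^+/\hat p_k^-)^\lambda$. With \eqref{sand} this proves the first part of \eqref{mgf}. The second part is symmetric.

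(ii) The bound on the cell counts gives $\hat g\to g$. For $x,y\ge0$ and real $\psi$,
\begin{equation}\label{amgm}
x^{1-\lambda}y^\lambda\le(1-\lambda)xe^{\lambda\psi}+\lambda ye^{-(1-\lambda)\psi},
\end{equation}
with equality when $e^\psi=y/x$. Put $\mathcal E(\psi)=(1-\lambda)P^-e^{\lambda\psi}+\lambda P^+e^{-(1-\lambda)\psi}$. By \eqref{amgm}, and by truncating $\ell$, the infimum of $\mathcal E$ over bounded measurable $\psi$ is $H(\lambda)$. By approximation in $L^1(P^-+P^+)$, the infimum is the same over functions $\psi_0\circ\sigma$ with $\psi_0$ continuous on the closed cube.

Now \eqref{mgf} gives $\hat H(\lambda)\ge\mathcal E(\phi)\ge H(\lambda)$ for all $\lambda$. Conversely, apply \eqref{amgm} to $\hat p_k^-$, $\hat p_k^+$ and $\psi_0(k/q)$, sum over $k$, and use \eqref{sand}. This gives $\limsup\hat H(\lambda)\le\mathcal E(\psi_0\circ\sigma)$ for every $\psi_0$. So $\hat H\to H$ pointwise. Together with $\hat H\ge H$, this implies $\hat\kappa\to\kappa$.

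(iii) Let $p^\pm$ be the densities of $P^\pm$ with respect to $\nu=P^-+P^+$. By \eqref{mgf},
\[
\int\big(\sqrt{p^-}e^{\phi/4}-\sqrt{p^+}e^{-\phi/4}\big)^2d\nu\le2\hat H(1/2)-2H(1/2)\to0.
\]
Hence $\phi\to\ell$ in $\nu$-measure, as functions into $[-\infty,\infty]$. The Lipschitz constant of $\phi$ is at most a power of $\log m$, while $|z-a|\le5h$ on $\J$. The H\"older property therefore lets us replace $P^\pm$ by $P_z^\pm$.
\end{proof}

For $t\in\J$, $\lambda\in(0,1)$ and $c>0$ define
\[
\Xi_n(t)=\sup_{u\in\J}\big[\lambda_u\{L(u)-L(t)\}+cn|u-t|\big],
\]
where $\lambda_u=\lambda$ for $u\le t$ and $\lambda_u=1-\lambda$ for $u>t$.

\begin{lem}\label{lM}
Assume the conditions of Theorem \ref{t2}, and let $c<g\{1-H(\lambda)\}$. Then
$\limsup\Xi_n(a)/\LL\le1$ almost surely under $\PP_a$. Also, $\Xi_n(t_n)=O_p(1)$ under $\PP_{t_n}$ whenever $t_n=a+O(1/n)$.
\end{lem}

\begin{proof}
Write $d=1-H(\lambda)$. Take $\eta\in(0,\min(d,g))$, to be fixed below, and put $\rho=1+\eta$. Let $\mathcal G_m$ be the event that Lemma \ref{lT}(i) holds, $\hat H(\lambda)\le1-d+\eta$, and $|g(z)-g|\le\eta$ on $\J$. It depends only on the training sample, and almost surely it occurs for all large $m$.

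Let $N$ be large. Consider the $n\in[N,\rho N]$ that share one value of $m$; there are at most two such values. Condition on a training sample in $\mathcal G_m$, and let the later observations follow $\PP_t$ with $t\in\J$.

Fix $y>0$ with $t-y\in\J$. Call a subject $i$ \emph{inner} if $m<i\le N$ and $t-y<Z_i\le t$. Call it \emph{outer} if it is not inner, $m<i\le\rho N$ and $Z_i\in\J\cap(t-\rho y,t]$. For all the $n$ considered and all $u\in\J\cap[t-\rho y,t-y]$,
\[
\lambda\{L(u)-L(t)\}+cn|u-t|\le S_y:=\sum_{\rm inner}\lambda\phi(W_i)+\sum_{\rm outer}\lambda\phi(W_i)^++c\rho^2Ny .
\]
The subjects are independent and $e^{x^+}\le1+e^x$. So \eqref{mgf} gives
\[
\log Ee^{S_y}\le-(d-\eta)E\#\{\text{inner}\}+E\#\{\text{outer}\}+c\rho^2Ny.
\]
Since $m=o(N)$, the first expectation is at least $(1-\eta)(g-\eta)Ny$. The second is at most $\{\rho^2(g+\eta)-(1-\eta)(g-\eta)\}Ny$. For small enough $\eta$ it follows that $Ee^{S_y}\le e^{-c_0Ny}$, with $c_0=(gd-c)/2>0$.

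Sum this bound over $y=\rho^l/N$, $l\ge0$. On the remaining range $t-1/N\le u\le t$, treat all subjects as outer, which contributes a bounded term. The side $u>t$ is symmetric. Hence
\begin{equation}\label{max}
E\big[\max_ne^{\Xi_n(t)}\mid\text{training sample}\big]\le c_1\quad\text{on }\mathcal G_m,
\end{equation}
with $c_1$ free of $N$, $m$ and $t$.

Take $t=a$ and $N=\rho^k$, so that $\LL\sim\log k$ on the block. For any $\eta'>0$, the probability that $\mathcal G_m$ holds and $\Xi_n(a)>(1+\eta')\log k$ for some $n$ in the block is at most $2c_1k^{-1-\eta'}$. The Borel--Cantelli lemma proves the first claim.

Finally, the laws of the training sample under $\PP_{t_n}$ and $\PP_a$ differ by $O(m/n)=o(1)$ in total variation. So $\PP_{t_n}(\mathcal G_m)\to1$, and $t_n\in\J$ on $\mathcal G_m$ for large $n$. The second claim follows from \eqref{max}.
\end{proof}

\section{Proofs of the theorems}

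\subsection{Proof of Theorem \ref{t1}}

By Lemma \ref{lU}, $\sup_I|\hat D(I)-D(I)|=O(\sqrt{\log m/m})$ almost surely. By the first part of Lemma \ref{lI}, the true partition eventually satisfies the constraint, so $\hat s\le s$.

Take disjoint open intervals $I_j\ni a_j$, as short as we please. By (B2) and Lemma \ref{lI}, $D(I_j)>0$. So eventually $\hat D(I_j)>m^{-1/2}\log m$. Since $\hat D$ increases with the interval, no fitted segment contains $I_j$. Each $I_j$ therefore contains a cut. This gives $\hat s=s$ and $\tilde a_j\in I_j$. \qed

\subsection{Proof of Theorem \ref{t2}}

(1) By \eqref{ahat}, $|\hat a-a|\le\varrho(a)$ once $a\in\J$. We bound the three terms of $\varrho(a)$. Lemma \ref{lT}(ii) gives $nr/\LL\to\omega/(2g\kappa)$.

If $L(u)\ge L(a)$, then $cn|u-a|\le\Xi_n(a)$. Choose $\lambda$ and $c$ in Lemma \ref{lM} with $c$ arbitrarily close to $g\kappa$. This gives
\[
\limsup nR(a)/\LL\le1/(g\kappa).
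\]

Next, $L(u)-L(a)\le\Xi_n(a)/\lambda_u$. Apply Lemma \ref{lM} with $\lambda$ close to 1 for $u\le a$, and with $\lambda$ close to 0 for $u>a$. This gives $\limsup\Delta(a)/\LL\le1$. Therefore
\[
\limsup\frac{n\varrho(a)}{\LL}\le\frac{\max(\omega,2-\omega,\omega)}{2g\kappa}=\frac\omega{2g\kappa}.
\]

(2) At a cost of $o(1)$ in total variation, we may draw the training sample from $\PP_a$ and condition on it, so that Lemma \ref{lT} applies.

Fix $M$. The points $n(Z_i-t_n)$, $m<i\le n$, that fall in $[-M,M]$ converge in distribution to a Poisson process of rate $g$. Given these points, the values $\phi(W_i)$ are independent, and their laws converge by Lemma \ref{lT}(iii). Hence the process $u\mapsto\exp\{L(t_n+u/n)-L(t_n)\}$ converges in distribution to $e^{\mathbb L}$ in $L^1[-M,M]$.

Set the process to zero when $t_n+u/n\notin\J$. By Lemma \ref{lM} with $\lambda=1/2$, it is bounded by $O_p(1)e^{-2c|u|}$. So the convergence holds in $L^1(\RR)$. The median is continuous at densities with a unique median, and thus $n(\bar a-t_n)\to\xi$ in distribution.

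It remains to show that $\hat a=\bar a$ with probability tending to 1. By monotone convergence,
\[
\frac{1-H(\lambda)}\lambda\uparrow K^-\ \text{ as }\lambda\downarrow0,\qquad \frac{1-H(\lambda)}{1-\lambda}\uparrow K^+\ \text{ as }\lambda\uparrow1.
\]
Apply Lemma \ref{lM} once for each side of $t_n$. For every $c_2<gK$ we obtain, uniformly in $u\in\J$,
\[
\Delta(u)\ge L(t_n)-L(u)\ge c_2n|u-t_n|-O_p(1).
\]
Since $\omega K>2\kappa$, we can choose $c_2$ and $\eta>0$ with $\omega c_2/(2g\kappa)>1+\eta$. Then, with probability tending to 1 and uniformly in $u$,
\[
\varrho(u)\ge\max\{r,\ (1+\eta)|u-t_n|-O_p(1/n)\}.
\]
Also $\bar a-t_n=O_p(1/n)$ and $nr\to\infty$. So with probability tending to 1, $\varrho(u)\ge|u-\bar a|$ for all $u\in\J$. On this event $\hat a=\bar a$. \qed

\subsection{Proof of Theorem \ref{t3}}

Parts (1) and (2) share one argument. Fix $t_0\in\N$ and a number $c>0$ below the claimed bound at $t_0$. It suffices to find an open interval $\N_0\ni t_0$ such that $\PP_t(\Theta(t)\ge c)=1$ for almost every $t\in\N_0$. Indeed, for each rational $c$, countably many such intervals cover all the relevant $t_0$.

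Put $n_k=k!$ and $r_k=c\log\log n_k/n_k$. Let $h_k=c'\log\log n_k/n_k$, with $c'$ chosen below. Then
\[
n_kh_k\sim c'\log k,\qquad n_{k-1}h_k\to0.
\]
Fix $k_0\ge3$ and define
\[
I_k=\bigcap_{i=k_0}^k[\check a_{n_i}-r_i,\check a_{n_i}+r_i],\qquad \mu_k=\int_{\N_0}\PP_t(t\in I_k)\,dt.
\]
The sequence $\mu_k$ decreases, and
\[
\mu_{k-1}-\mu_k=\int_{\N_0}\nu_k(t)\,dt,\qquad \nu_k(t)=\PP_t(t\in I_{k-1},\ |\check a_{n_k}-t|>r_k).
\]
We shall prove that, for some $c_3>0$,
\begin{equation}\label{rec}
\mu_{k-1}-\mu_k\ge\frac{c_3}k\{\mu_{k-1}-o(1)\}.
\end{equation}
Since $\sum1/k=\infty$, this forces $\mu_k\to0$. As $k_0$ is arbitrary, for almost every $t\in\N_0$ we then have $|\check a_{n_k}-t|>r_k$ infinitely often, $\PP_t$-almost surely. This is what we need.

Below, $\bar g=\sup_{\N_0}g$, and we use the fact that the laws of $N$ observations under $\PP_t$ and $\PP_{t'}$ differ by at most $\bar gN|t-t'|$ in total variation. Omitting the $t$ within $h_k$ of an end of $\N_0$ changes the integrals in braces in \eqref{rec} by $o(1)$.

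\emph{Proof of \eqref{rec} for part (1).} Let $\alpha(z_1,\dots,z_N)$ be the total mass of $(\otimes_iP_{z_i}^-)\wedge(\otimes_iP_{z_i}^+)$. It equals the expectation of $\min\{1,\exp\sum_i\ell_{z_i}(W_i)\}$ under $\otimes_iP_{z_i}^-$, so it is continuous by (R$'$). It is supermultiplicative over blocks of arguments, and it does not increase when an argument is added. Chernoff's (1952) theorem, in the form valid for any two laws (see Torgersen, 1981), states that
\[
\alpha(t_0,\dots,t_0)^{1/N}\to1-\kappa(t_0)\quad\text{as the number $N$ of arguments tends to infinity.}
\]

If $\kappa(t_0)<1$, take $b>0$ slightly below $1-\kappa(t_0)$. There is a block length $N_0$ such that $\alpha>b^{N_0}$ on $\N_0^{N_0}$, provided $\N_0$ is short. Hence $\alpha(z_1,\dots,z_N)\ge b^{N+N_0}$ for any number $N$ of points of $\N_0$. If $\kappa(t_0)=1$, this holds with $b=N_0=0$ and $0^0=1$. Since $2cg(t_0)\kappa(t_0)<1$, we can choose $b$, $\N_0$ and $c'>2c$ so that $c'\bar g(1-b)<1$.

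The laws $\PP_t$ and $\PP_{t+h_k}$ differ only for subjects with $Z_i\in(t,t+h_k]$. Average over the binomial number of such subjects among $n_{k-1}<i\le n_k$. The minimum of the two laws of this batch then has mass at least
\[
b^{N_0}\{1-(1-b)\bar gh_k\}^{n_k}\ge1/k\qquad\text{for large }k.
\]
Because $h_k>2r_k$, the estimate $\check a_{n_k}$ is more than $r_k$ away from at least one of $t$ and $t+h_k$. The minimum of two product measures dominates the product of the minima. It follows that
\begin{equation}\label{two}
\nu_k(t)+\nu_k(t+h_k)\ge\frac1k\big\{\PP_t(t\in I_{k-1},\ t+h_k\in I_{k-1})-\bar gn_{k-1}h_k\big\}.
\end{equation}

Let $\hat t$ be the right end of $I_{k-1}$, or zero if $I_{k-1}$ is empty. It is a function of $n_{k-1}$ observations. If $t\in I_{k-1}$ and $t+h_k\notin I_{k-1}$, then $|\hat t-t|\le h_k$. Cut $\N_0$ into pieces of length at most $w=(h_k/n_{k-1})^{1/2}$, and on each piece replace $\PP_t$ by its value at one point. This gives
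\[
\int_{\N_0}\PP_t(|\hat t-t|\le h_k)\,dt\le\Big(\frac{|\N_0|}w+1\Big)(2h_k+\bar gn_{k-1}w^2)=O\big(\sqrt{n_{k-1}h_k}\big)\to0.
\]
Integrating \eqref{two} now proves \eqref{rec} with $c_3=1/2$.

\emph{Proof of \eqref{rec} for part (2).} We may assume $K(t_0)=K^-(t_0)<\infty$. If the minimum is $K^+$, replace $t+h_k$ by $t-h_k$ throughout. Choose $c'>c$, $\eta>0$ and $\N_0$ so that $(1+\eta)c'\bar K<1$, where $\bar K=\sup_{\N_0}gK^-$.

Let $\mathbb Q$ be the law under which the first $n_{k-1}$ observations follow $\PP_t$ and the next $n_k-n_{k-1}$ follow $\PP_{t+h_k}$. Put $\Lambda=\log(d\mathbb Q/d\PP_t)$. Then $E_{\mathbb Q}\Lambda\le n_kh_k\bar K$ and $E_{\mathbb Q}(-\Lambda)^+\le E_{\mathbb Q}e^{-\Lambda}\le1$. With $x_k=(1+\eta)(n_kh_k\bar K+1)$, Markov's inequality gives $\mathbb Q(\Lambda\le x_k)\ge\eta/(1+\eta)$.

Under $\mathbb Q$, the variable $\Lambda$ is independent of $I_{k-1}$. A change of measure therefore gives
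\[
\nu_k(t)\ge e^{-x_k}\Big\{\frac\eta{1+\eta}\PP_t(t\in I_{k-1})-\mathbb Q(|\check a_{n_k}-t|\le r_k)\Big\}.
\]
The last probability is at most
\[
\PP_{t+h_k}(|\check a_{n_k}-t-h_k|\ge h_k-r_k)+\bar gn_{k-1}h_k.
\]
After the substitution $t+h_k\mapsto t$, its integral tends to zero by the hypothesis of (2) and dominated convergence. Since $e^{-x_k}\ge1/k$ for large $k$, \eqref{rec} follows.

\emph{Proof of part (3).} This is the usual Bayes argument (Ibragimov and Has'minskii, 1981). Projecting $\check a_n$ on $[a-M/n,a+M/n]$ does not increase the loss and makes the truncation inactive. So the supremum is at least the Bayes risk for the uniform prior on this interval, which the posterior median attains.

Under $\PP_{a+Mv/n}$ with $|v|<1$, the likelihood ratio process centred at the truth converges to $e^{\mathbb L}$ on bounded intervals. This follows as in the proof of Theorem \ref{t2}(2), with (R$'$) in place of Lemma \ref{lT}(iii). The Bayes risk therefore tends to $\frac12\int_{-1}^1E|\xi_{M,v}|\,dv$, where $\xi_{M,v}$ is the median of $e^{\mathbb L}$ on $[-M(1+v),M(1-v)]$. As $M\to\infty$, $\xi_{M,v}\to\xi$ almost surely. Fatou's lemma completes the proof. \qed

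\subsection{Proof of Theorem \ref{t4}}\label{pf4}

\emph{Verification of the conditions.} For $z$ near $a_j$, draw $(X,C)$ from its law given $Z=z$. Let $P_z^-$ and $P_z^+$ be the laws of $W$ when $T$ is generated from regime $j$ and from regime $j+1$.

If $\psi$ is bounded and Lipschitz, then so is $(x,c)\mapsto E\{\psi(W)\mid X=x,C=c\}$ in each regime, because the error densities are bounded. The constants depend only on those of $\psi$ and on the model. So both families are H\"older. They differ at $a_j$ by (B3), and hence on a neighbourhood of $a_j$. This proves (R).

The log likelihood ratio does not depend on $z$:
\[
\ell(W)=\delta\log\frac{f_{j+1}(e(\beta_{j+1}^*))}{f_j(e(\beta_j^*))}+(1-\delta)\log\frac{1-F_{j+1}(e(\beta_{j+1}^*))}{1-F_j(e(\beta_j^*))}.
\]
It is continuous into $[-\infty,\infty]$ except where the relevant numerator and denominator both vanish. That set is null under every $P_z^\pm$. The continuous mapping theorem gives (R$'$).

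If $a_j$ were removable, the law of $W$ given $Z=z$ would have a version that is weakly continuous at $a_j$. This contradicts (B3), so (B2) holds.

Theorems \ref{t1} and \ref{t2} now give $\hat s=s$, part (2), and the limit in part (3). By Theorem \ref{t2}(2), the supremum in Theorem \ref{t3}(3) tends to $E\min(|\xi_j|,2M)$ for $\hat a_j$. Letting $M\to\infty$ shows that the bound is attained.

\emph{The population score.} A subgradient of $M_n(\cdot;\mathbf a)$ with respect to $\beta_j$, at $\beta_j=b$, is the bounded U-statistic
\[
U_{nj}(b)=\frac1{n(n-1)}\sum_{i\ne k;\ i,k\in\mathcal I_j}\frac{X_i-X_k}{1+\|X_i-X_k\|^2}\,\delta_i1\{e_i(b)\le e_k(b)\}.
\]
Condition on $(V_1,C_1,V_2,C_2)$ with both subjects in regime $j$. Write $F=F_j$, $f=f_j$, $S=1-F$ and
\[
c_i=C_i-X_i^\top\beta_j^*,\qquad u=(X_1-X_2)^\top(b-\beta_j^*),\qquad \tau_u=\min(c_1,c_2+u).
\]
The conditional mean of $\delta_11\{e_1(b)\le e_2(b)\}-\delta_21\{e_2(b)\le e_1(b)\}$ is
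\[
\Psi(u)=\int_{-\infty}^{\tau_u}\{f(y)S(y-u)-f(y-u)S(y)\}\,dy=S(\tau_u)\Phi_u(\tau_u)+2\int_{-\infty}^{\tau_u}\Phi_uf,
\]
where $\Phi_u(y)=F(y)-F(y-u)$ and the second equality is an integration by parts. Thus $|\Psi(u)|\le3|u|\sup f$ and
\[
\Psi'(0)=S(\tau_0)f(\tau_0)+2\int_{-\infty}^{\tau_0}f^2.
\]
By symmetrization and dominated convergence, $EU_{nj}(b)=\Gamma_j(b-\beta_j^*)+o(\|b-\beta_j^*\|)$, where
\[
\Gamma_j=\frac12E\Big[1\{Z_1,Z_2\in(a_{j-1},a_j]\}\frac{(X_1-X_2)(X_1-X_2)^\top}{1+\|X_1-X_2\|^2}\Psi'(0)\Big].
\]
We have $\Psi'(0)>0$ whenever $F(c_1)F(c_2)>0$. By (B1), this event has positive probability given $(V_1,V_2)$. So $\Gamma_j$ is positive definite by (B4).

Let $U_n(\theta)$ be the corresponding subgradient in the coordinates $\theta$, and let $\Gamma$ be the derivative of $EU_n$ at $\theta^*$. Then $\Gamma$ is positive definite and $EU_n(\theta^*)=0$. By the central limit theorem for U-statistics, $\sqrt nU_n(\theta^*)\to N(0,\Sigma)$ in distribution, which defines $\Sigma$.

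\emph{Selection.} By part (2), every misassigned subject eventually has $Z_i$ within $n^{-3/4}$ of a threshold. A binomial tail bound shows that there are $O(n^{1/4})$ such subjects almost surely. Hence using $\hat{\mathbf a}$ in place of $\mathbf a$ changes $U_n$ uniformly by $O(n^{-3/4})$, and
\begin{equation}\label{lip}
M_n(\cdot;\hat{\mathbf a})-M_n(\cdot;\mathbf a)\ \text{ has Lipschitz constant }O(n^{-3/4}).
\end{equation}
By Lemma \ref{lU}, $\sup_\theta\|U_n-EU_n\|=O(\sqrt{\log n/n})$ almost surely. On the sphere $\|\theta-\theta^*\|=n^{-2/5}$, the subgradient of $M_n(\cdot;\hat{\mathbf a})$ therefore eventually has positive inner product with $\theta-\theta^*$. By convexity, all minimizers lie inside this sphere.

Since $n^{-2/5}=o(n^{-1/3})$, we get $\hat\cS=\cS$ eventually, which completes part (1). The same argument on the vectors supported on $\cS$ gives $\hat\theta\to\theta^*$ almost surely.

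\emph{The limit law.} For fixed $v$,
\begin{multline*}
n\{M_n(\theta^*+v/\sqrt n;\mathbf a)-M_n(\theta^*;\mathbf a)\}-\sqrt n\,v^\top U_n(\theta^*)\\
=\sqrt n\int_0^1v^\top\{U_n(\theta^*+xv/\sqrt n)-U_n(\theta^*)\}\,dx.
\end{multline*}
The mean of the right side tends to $v^\top\Gamma v/2$. The integral is a U-statistic whose kernel is bounded and tends to zero almost surely, because an uncensored residual ties with another residual with probability zero. So the variance of the right side tends to zero. By \eqref{lip}, replacing $\mathbf a$ by $\hat{\mathbf a}$ in $M_n$ changes the left side by $O(n^{-1/4})$.

We now use the convexity lemma of Hjort and Pollard (1993). If convex random functions equal $v^\top A_n+v^\top\Gamma v/2+o_p(1)$ for each $v$, with $A_n=O_p(1)$ and $\Gamma$ positive definite, then their minimizers equal $-\Gamma^{-1}A_n+o_p(1)$. Apply it to the vectors supported on $\cS$. Both $\sqrt n(\hat\theta_\cS-\theta_\cS^*)$ and $\sqrt n(\hat\theta_\cS^o-\theta_\cS^*)$ equal $-\Gamma_{\cS\cS}^{-1}\sqrt nU_n(\theta^*)_\cS+o_p(1)$. This proves part (4). \qed

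\end{document}
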